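\documentclass[10pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CO}{\mathcal{O}}
\newcommand{\tCO}{\widetilde{\mathcal{O}}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{One quantum Gibbs sample is worth one classical sample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show how to turn one copy of a Gibbs state $\rho\propto e^{-\beta H}$ into the expectation values of $M$ observables, to any precision $\gamma$, in a random \emph{physical state} whose mean is $\rho$. No gap, mixing or locality assumption is needed. Uncontrolled forward evolution of an unknown $H$ for time $\tCO(\beta\sqrt M/\gamma^2)$ suffices. With controlled evolution and constant failure probability, time $\tCO(\beta\sqrt M/\gamma)$ suffices. As a result, every Lipschitz estimation task has the sample complexity of its classical counterpart, and this is optimal for black-box Hamiltonians. For example, tomography of a $d$-dimensional marginal takes $\Theta(d/\eps^2)$ Gibbs samples in trace norm and $\Theta(1/\eps^2)$ in Hilbert--Schmidt norm, a factor $d$ fewer than any measurement on the copies alone. We also bound the sample count by the free-energy cost of a fluctuation, so that a single sample suffices at low temperature if the susceptibilities are bounded. For local Hamiltonians, the number of samples needed to learn a region obeys an area law.
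\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Preparing the Gibbs state is often the dominant cost of a thermal simulation, so it matters how much each preparation reveals. A classical simulation produces explicit samples, such as spin configurations or matrix product states~\cite{White}. Every observable can be evaluated on such a sample without noise, and the only error is the fluctuation from one sample to the next. A quantum simulation has measurement noise on top of this. Thus a distribution on $d$ points is learned from $d/\eps^2$ samples, whereas a $d$-dimensional state requires $d^2/\eps^2$ copies~\cite{HHJWY,OW}.

Chen and Gily\'en~\cite{CG} closed this gap for one task. Using the Hamiltonian to build measurements that preserve the Gibbs state on average, they estimate $M$ bounded observables from $\CO(\log(M)/\eps^2)$ samples. Their guarantee treats each observable separately and allows it a variance of order one per sample. An explicit sample would give much more, because its expectation values all come from one state. For $M$ anticommuting Pauli operators, for instance, these values lie in the unit ball, so the \emph{total} variance is at most one. Moreover, general shadow tomography has since come within polylogarithmic factors of their bound without any Hamiltonian~\cite{JHL,GPSTW,Li}. What, then, is a Gibbs sample worth when its dynamics is available?

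We show that it is worth as much as an explicit classical sample:
\begin{center}
\emph{one Gibbs sample yields the expectation values of one random state whose mean is the Gibbs state.}
\end{center}
We call this output a \emph{snapshot}. Its precision is limited only by the evolution time, which is polynomial. Snapshots give sample bounds of three kinds.
\begin{itemize}
\item \textbf{Classical rates for every task.} For any Lipschitz loss, the optimal number of Gibbs samples is the optimal number of classical samples. The saving over protocols without dynamics can be exponential or larger.
\item \textbf{Fewer samples at lower temperature.} With susceptibilities at most $\chi$, the bound of~\cite{CG} improves by a factor $\chi/\beta$, down to a single sample.
\item \textbf{An area law.} For a local Hamiltonian at any fixed temperature, the number of samples for tomography of a region is exponential only in the size of its boundary.
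\end{itemize}

\subsection{Prior work}

The closest work is~\cite{CG}. From it we take the principle that a measurement only needs to preserve the Gibbs state on average, and the planted Hamiltonians in our lower bound. Our measurement is different and does not use a Gibbs sampler. Other ways of reusing a Gibbs state depend on an autocorrelation time~\cite{JLL,CJLY} or on decay of correlations~\cite{ChenNote}.

For an arbitrary unknown state, shadow tomography~\cite{Aaronson} is possible with $\CO(\log^2(M)/\eps^2)$ copies~\cite{JHL,GPSTW}, and in polynomial time with $\CO(\log^5(M)/\eps^2)$ copies~\cite{Li}. Methods that use only the copies are subject to the tomography lower bounds~\cite{HHJWY,SSW} in Table~\ref{tab}.

A single copy is known to suffice for a unique gapped ground state, by protective measurement~\cite{AV}, state restoration~\cite{Farhi}, or catalytic tomography~\cite{CK,WY}. Our basic apparatus is the simultaneous pointer measurement of Arthurs and Kelly~\cite{AK}, run while the system evolves. Di\'osi~\cite{Diosi} analysed this arrangement for a nondegenerate spectrum and times that resolve the level spacings, where the pointers display the expectation values of one eigenstate. For a many-body system such times are exponential. Li~\cite{Li} also couples probes to all observables at once in a static field, relates the mean reading to a time-averaged state, and bounds drift by energy conservation. We show that \emph{each individual reading} comes from a state, and that these states average to the Gibbs state after polynomial time, for any spectrum.

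\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lccc}
\toprule
Task & Copies only & From~\cite{CG} & This work\\
\midrule
$M$ observables & $\CO(\log^2(M)/\eps^2)$ & $\Theta(\log(M)/\eps^2)$ & $\Theta(\log(M)/\eps^2)$\\
Same, susceptibilities $\le\chi$ & $\Omega(1/\eps^2)$ & $\CO(\log(M)/\eps^2)$ & $\CO\big(1+\frac{\chi}{\beta}\log(M)/\eps^2\big)$\\
$d$-dimensional marginal, trace norm & $\Theta(d^2/\eps^2)$ & $\tCO(d^2/\eps^2)$ & $\Theta(d/\eps^2)$\\
Same, Hilbert--Schmidt norm & $\Theta(d/\eps^2)$ & $\tCO(d/\eps^2)$ & $\Theta(1/\eps^2)$\\
One-body matrix of $n$ modes, operator norm & $\Omega(n/\eps^2)$ & $\CO(n/\eps^2)$ & $\Theta(\log(n)/\eps^2)$\\
Lattice region $R$, trace norm, fixed $\beta$ & -- & $\tCO(4^{|R|}/\eps^2)$ & $e^{\CO(|\partial R|)}\mathrm{poly}(1/\eps)$\\
\bottomrule
\end{tabular}
\caption{Samples needed for error $\eps$ with constant success probability. ``Copies only'' allows arbitrary collective measurements but no access to $H$; its lower bounds in rows 2, 4 and 5 already hold for nearly pure states. The entries from~\cite{CG} in rows 3--6 come from applying their theorem to Pauli strings or to a net of observables.}
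\label{tab}
\end{table}

\subsection{Problem setup}

Let $H$ be an $n$-qubit Hamiltonian, $\beta>0$, and $\rho=e^{-\beta H}/Z$ with $Z=\tr[e^{-\beta H}]$. Fix Hermitian observables $A_1,\dots,A_M$ with $\|A_i\|\le1$, and write
\[
a(\sigma)=\big(\tr[\sigma A_1],\dots,\tr[\sigma A_M]\big),\qquad \CK=\{a(\sigma):\sigma\text{ is a state}\}\subseteq[-1,1]^M .
\]
We receive independent copies of $\rho$ and have one of two kinds of access to $H$.
\begin{itemize}
\item \textbf{(Natural evolution.)} The system evolves forward under $H$, which we need not know, while we couple the $A_i$ to an apparatus.
\item \textbf{(Controlled evolution.)} As in~\cite{CG}, we can apply controlled $e^{\pm\ri Ht}$ and block-encodings of the $A_i$.
\end{itemize}
The relative entropy $D(\cdot\|\cdot)$ uses natural logarithms. The notation $\tCO$ hides factors polylogarithmic in $M$, $\beta\|H\|$ and the inverse error parameters.

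\subsection{Main results}

\begin{defn}[Snapshot]
A random vector $v\in\R^M$ is a \emph{$\gamma$-snapshot} of $\rho$ if it can be coupled with a random $n$-qubit density matrix $\sigma$ such that
\[
\E[\sigma]=\rho\qquad\text{and}\qquad \E\|v-a(\sigma)\|_\infty\le\gamma .
\]
It is a \emph{$(\gamma,\delta)$-snapshot} if the second condition is replaced by $\Pr[\|v-a(\sigma)\|_\infty>\gamma]\le\delta$.
\end{defn}

The law of $\sigma$ may depend on the observables and on the precision. Every application uses only that $\sigma$ is a state with mean $\rho$.

\begin{thm}[A snapshot from one Gibbs sample]\label{thm:main}
For every $H$, $\beta$, $A_1,\dots,A_M$ and $\gamma,\delta\in(0,1)$, one copy of $\rho$ suffices to produce
\begin{itemize}
\item[(a)] a $\gamma$-snapshot, using natural evolution for time $16\beta\sqrt{M\ln(2M)}/\gamma^2$;
\item[(b)] a $(\gamma,\delta)$-snapshot, using controlled evolution for total time $\tCO\big(\beta\sqrt M/(\gamma\delta)\big)$.
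\end{itemize}
\end{thm}

Both protocols can be implemented with polynomially many further gates and block-encodings, up to an inverse-polynomial error (Appendix~\ref{apx:circuits}).

To compare with classical statistics, describe an estimation task by a loss $\ell(m,y)$ for answering $y$ when the true expectation vector is $m\in\CK$. We assume $|\ell(m,y)-\ell(m',y)|\le L\|m-m'\|_\infty$. In the \emph{thermal} version of the task, $m=a(\rho)$ and the data are copies of $\rho$. In the \emph{classical} version, the data are independent points from an arbitrary distribution on $\CK$, and $m$ is its mean. A protocol \emph{achieves} $(S,\eps,\delta)$ if on every instance it uses $S$ samples and has loss at most $\eps$ with probability at least $1-\delta$.

\begin{thm}[Gibbs samples are equivalent to classical samples]\label{thm:equiv}
Fix a task and $\gamma\in(0,1)$.
\begin{itemize}
\item[(i)] If $(S,\eps,\delta)$ is achievable classically, then $(S,\eps+2L\gamma,\delta)$ is achievable thermally, by running Theorem~\ref{thm:main}(a) once on each sample.
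\item[(ii)] Let the $A_i$ act on $k$ qubits, and let $r\ge C\log(2SM/\gamma)$ for a universal constant $C$. Suppose a protocol with collective measurements and controlled evolution time $2^{r/4}$ achieves $(S,\eps,\delta)$ for all black-box Hamiltonians on $k+r$ qubits with $\|H\|\le1$, at $\beta=k+2r$. Then $(S,\eps+L\gamma,\delta+\gamma)$ is achievable classically.
\end{itemize}
\end{thm}

The number $S$ is the same on both sides. The classical post-processing in (i) need not be efficient in general, but in the following cases it is a plain average.

\begin{cor}[Tomography at classical rates]\label{cor:tomo}
Let $\rho_R$ be the marginal of $\rho$ on a set $R$ of qubits, and $d=2^{|R|}$. With success probability $2/3$, we can estimate to error $\eps$
\begin{enumerate}
\item $\rho_R$ in trace norm, from $\CO\big((\tr\sqrt{\rho_R})^2/\eps^2\big)\le\CO(d/\eps^2)$ samples;
\item $\rho_R$ in Hilbert--Schmidt norm, from $\CO(1/\eps^2)$ samples;
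\item the one-body matrix $\Gamma_{pq}=\tr[\rho\,c_q^\dagger c_p]$ of $n\ge2$ fermionic modes in operator norm, from $\CO(\log(n)/\eps^2)$ samples.
\end{enumerate}
The evolution time is $\beta\,\mathrm{poly}(d,1/\eps)$, respectively $\beta\,\mathrm{poly}(n,1/\eps)$. The three worst-case rates are optimal in the sense of Theorem~\ref{thm:equiv}(ii).
\end{cor}

For a particular Hamiltonian, far fewer samples may suffice. Let $F(\omega)=\tr[\omega H]+\beta^{-1}\tr[\omega\ln\omega]$ be the free energy, and define the cost of an $\eps$-fluctuation as
\[
\Delta F(\eps)=\inf\big\{F(\omega)-F(\rho):\ \omega\text{ is a state},\ \|a(\omega)-a(\rho)\|_\infty\ge\eps\big\}.
\]

\begin{thm}[Free energy bounds the sample count]\label{thm:free}
Let $\eps,\delta\in(0,1)$ and $\gamma=\eps\delta/2$. The average of $S\ge1$ independent $\gamma$-snapshots is within $2\eps$ of $a(\rho)$ in every coordinate, with probability at least $1-\delta$, provided that
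\[
S\ge\frac{\ln(4M/\delta)}{\beta\,\Delta F(\eps)} .
\]
One always has $\beta\Delta F(\eps)\ge\eps^2/2$. If the static susceptibilities satisfy $\frac{\mathrm d}{\mathrm d\lambda}\langle A_i\rangle_{H-\lambda A_i}\le\chi$ for all $i$ and all $|\lambda|\le\eps/\chi$, then $\Delta F(\eps)\ge\eps^2/(2\chi)$.
\end{thm}

Here $\langle\cdot\rangle_{H'}$ is the thermal expectation for $H'$ at the same $\beta$. The first bound on $\Delta F$ recovers the sample complexity of~\cite{CG}. The second shows that \emph{one} sample determines all $M$ values once $\beta\ge2\chi\ln(4M/\delta)/\eps^2$, even if the system is gapless and the state has extensive entropy.

For the last result, let $H=\sum_eH_e$ be a known sum of few-body terms with $\|H_e\|\le1$, each overlapping at most $g$ terms, itself included.

\begin{thm}[Area law for tomography]\label{thm:area}
Let $J$ be the number of terms acting on both a region $R$ and its complement, and let $\eps\in(0,1)$. Then $\rho_R$ can be estimated to expected trace-norm error $\eps$ from
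\[
S=\big\lceil e^{3\beta J}(16/\eps)^{3+4\beta g}\big\rceil
\]
samples. For fixed $\beta$ and $g$, the protocol uses $\mathrm{poly}(n,2^{|R|},1/\eps)$ gates.
\end{thm}

\paragraph{Proof ideas.}
We attach a pointer with momentum $P_i$ to each observable and switch on the weak coupling $\sum_iA_i\otimes P_i$ for a long time. We then describe this experiment in two bases.

In the momentum basis, the system feels a weak static random field. Energy conservation and the Gibbs variational principle keep it close to $\rho$ \emph{for all times}.

In the position basis, the pointer density obeys a continuity equation. The velocity at a point $x$ is $a(\sigma_s(x))$, where $\sigma_s(x)$ is the state of the system conditioned on the pointers being at $x$. Along a flow line, which is a Bohmian trajectory~\cite{Bohm}, the mean velocity is therefore the expectation vector of a mixture of states. This mixture is our $\sigma$. The only other contribution to the reading is the initial pointer width, whose effect decays as $1/t$.

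For part (b) we first pass to a state that is flat on an energy window, where the coupling can be strong. For the area law we choose observables for which the snapshot is approximately a state of $R$ conditioned on a measurement \emph{outside} $R$. Its fluctuations are then limited by the boundary.

\paragraph{Tight time bounds.}
For small constant $\delta$ and $M\le\gamma^{-2}$, the time in Theorem~\ref{thm:main}(b) is optimal up to logarithms. Indeed, Wada and Yoshioka~\cite[Theorem~2]{WY} show that estimating $M$ observables to small error $\CO(\gamma)$ from one copy of a ground state, with gap $\Delta$ and dimension $\Theta(M)$, requires time $\Omega(\sqrt M/(\Delta\gamma))$ in this regime. At a suitable $\beta=\CO(\log(M/\gamma)/\Delta)$, the Gibbs state has excited weight much smaller than $\gamma^2$. Any random state with this mean is $\gamma$-close to the ground state with high probability, so a snapshot solves their problem.

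\section{Discussion}

In thermal simulation, evolution time can remove all the noise that is due to quantum measurement. Fresh samples are needed only to average over a classical ensemble. Theorem~\ref{thm:equiv} shows that this remaining cost is unavoidable in the worst case. Theorems~\ref{thm:free} and~\ref{thm:area} bound it by physical properties of the system.

The results have limits. The time is polynomial in the number of observables, and hence in $d$ for tomography. We have not optimized the total time over many samples; for the task of~\cite{CG}, the bounds stated here scale better with $M$ but worse with $\eps$ and $\delta$. Also, the observables must be fixed in advance, although any linear combination of them can be evaluated afterwards. We do not know whether one Gibbs sample can efficiently imitate a single random state under adaptively chosen new observables.

Finally, Lemma~\ref{lem:pointer} holds for every input state. Thermal equilibrium enters only through stability under a weak static field. It would be useful to identify the metastable states that share this stability.

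\section{Methods}

\subsection{Pointer readings are expectation values of a random state}

Fix $h,t>0$. Prepare $M$ pointers on the real line in the wavefunction $\phi(x)\propto e^{-h^2\|x\|_2^2}$. Their positions have law $\mathcal N(0,I/(4h^2))$, and their momenta $P_i=-\ri\partial_{x_i}$ have law $\mathcal N(0,h^2I)$. Evolve system and pointers for time $t$ under
\[
H+\sum_{i=1}^MA_i\otimes P_i ,
\]
measure the positions $x\in\R^M$, and output $v=x/t$. We call this the \emph{pointer measurement}. Write
\[
V_p=\sum_ip_iA_i,\qquad U_{p,s}=e^{-\ri s(H+V_p)},
\]
and let $\E_p$ denote the average over $p\sim\mathcal N(0,h^2I)$.

\begin{prop}[Superposition principle {\cite[Theorem~8.2.1]{AGS}}]\label{prop:super}
Let $(\mu_s)_{0\le s\le t}$ be a weakly continuous family of probability measures on $\R^M$. Suppose that $\partial_s\mu_s+\nabla\cdot(b_s\mu_s)=0$ in the sense of distributions, for a bounded Borel vector field $b$. Then there is a random absolutely continuous path $(X_s)$ such that $X_s$ has law $\mu_s$ for every $s$, and almost surely $X_t=X_0+\int_0^tb_s(X_s)\rd s$.
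\end{prop}

\begin{lem}\label{lem:pointer}
Apply the pointer measurement to any state $\omega$. Its output can be coupled with a random state $\sigma$ and a standard Gaussian vector $z$, not necessarily independent, such that
\[
v=a(\sigma)+\frac{z}{2ht}\qquad\text{and}\qquad
\E[\sigma]=\frac1t\int_0^t\E_p\big[U_{p,s}\,\omega\,U_{p,s}^\dagger\big]\rd s .
\]
\end{lem}

\begin{proof}
Represent a purification of the joint state by a matrix-valued wavefunction $\Psi_s(x)$ with $\Psi_0(x)=\phi(x)\sqrt\omega$. Its Fourier transform is $\hat\phi(p)U_{p,s}\sqrt\omega$. All $p$-derivatives of $U_{p,s}$ are bounded, so $\Psi_s$ is a Schwartz function depending smoothly on $s$. It solves
\[
\partial_s\Psi_s=-\ri H\Psi_s-\sum_iA_i\,\partial_{x_i}\Psi_s .
\]
The density of the pointer positions is $q_s=\tr[\Psi_s^\dagger\Psi_s]$. Define the state $\sigma_s(x)=\Psi_s(x)\Psi_s(x)^\dagger/q_s(x)$, and set $\sigma_s(x)=\omega$ where $q_s(x)=0$. Since $H$ and the $A_i$ are Hermitian,
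\[
\partial_sq_s=-\sum_i\partial_{x_i}\tr[\Psi_s^\dagger A_i\Psi_s]=-\nabla\cdot\big(a(\sigma_s)\,q_s\big).
\]
The field $a(\sigma_s(x))$ is Borel and takes values in $[-1,1]^M$. Let $(X_s)$ be the path given by Proposition~\ref{prop:super}, and set
\[
\sigma=\frac1t\int_0^t\sigma_s(X_s)\rd s,\qquad z=2hX_0 .
\]
Then $\sigma$ is a state, $z$ is a standard Gaussian vector, and $X_t/t=a(\sigma)+z/(2ht)$ by linearity of $a$. As $X_t$ has density $q_t$, the vector $X_t/t$ has the law of the output. Finally, Plancherel's theorem gives
\[
\E[\sigma_s(X_s)]=\int\Psi_s(x)\Psi_s(x)^\dagger\rd x=\E_p\big[U_{p,s}\,\omega\,U_{p,s}^\dagger\big].\qedhere
\]
\end{proof}

\subsection{A weak static field leaves the Gibbs state in place}

\begin{lem}\label{lem:heat}
For every $s\ge0$, we have $\E_p\,D\big(U_{p,s}\,\rho\,U_{p,s}^\dagger\,\big\|\,\rho\big)\le2\beta^2h^2M$.
\end{lem}

\begin{proof}
Let $\omega_p=U_{p,s}\rho U_{p,s}^\dagger$ and $\bar D=\E_pD(\omega_p\|\rho)$. The evolution conserves both the entropy and the expectation of $H+V_p$, so
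\[
D(\omega_p\|\rho)=\beta\,\tr[(\omega_p-\rho)H]=\beta\,\tr[(\rho-\omega_p)V_p].
\]
Since $\E_pV_p=0$, we get $\bar D=-\beta\,\E_p\tr[\omega_pV_p]<\infty$. The Gibbs variational principle states that $\tr[\omega Y]\le D(\omega\|\rho)+\ln\tr\, e^{\ln\rho+Y}$ for every state $\omega$ and Hermitian $Y$. Take $\omega=\omega_p$ and $Y=-2\beta V_p$, average, and use Jensen's inequality:
\[
2\bar D\le\bar D+\ln\E_p\tr\exp\Big(\ln\rho-2\beta\sum_ip_iA_i\Big).
\]
For independent random Hermitian matrices, Lieb's concavity theorem gives $\E\,\tr\exp(\sum_jY_j)\le\tr\exp(\sum_j\ln\E\, e^{Y_j})$~\cite[Lemma~3.4]{Tropp}. Apply this with $\ln\rho$ as one deterministic summand. Since $\ln\E\,e^{-2\beta p_iA_i}=2\beta^2h^2A_i^2\preceq2\beta^2h^2I$, the last term in the display is at most $2\beta^2h^2M$.
\end{proof}

\subsection{The proof of the main result: Theorem~\ref{thm:main}(a)}

It remains to correct the mean of the ensemble. This step takes place only in the analysis.

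\begin{lem}\label{lem:repair}
Let $\sigma$ be a random state with invertible mean $\rho'$. There is a random state $\sigma'$ on the same probability space with $\E[\sigma']=\rho$ and $\E\|\sigma'-\sigma\|_1\le4\sqrt{D(\rho'\|\rho)}$.
\end{lem}

\begin{proof}
Put $b=\|\sqrt\rho-\sqrt{\rho'}\|_2$. Monotonicity of the Petz--R\'enyi divergence in its order gives
\[
b^2=2-2\tr[\sqrt{\rho'}\sqrt\rho]\le-2\ln\tr[\sqrt{\rho'}\sqrt\rho]\le D(\rho'\|\rho).
\]
Let $T=\rho^{1/2}\rho'^{-1/2}$, $\tau=T\sigma T^\dagger$ and $w=\tr[\tau]$. Then $\E[\tau]=\rho$ and $\E\|(T-I)\sqrt\sigma\|_2^2=b^2$. By Cauchy--Schwarz,
\[
\E|w-1|\le\E\|\tau-\sigma\|_1\le\E\big[\|(T-I)\sqrt\sigma\|_2\,(\sqrt w+1)\big]\le2b .
\]
The matrix $\rho-\E[\tau/\max(w,1)]$ is positive semidefinite with trace $\E[(1-w)_+]$, so it equals $\E[(1-w)_+]\,\nu$ for some state $\nu$. Set
\[
\sigma'=\frac{\tau}{\max(w,1)}+(1-w)_+\,\nu .
\]
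This is a state with mean $\rho$, and $\|\sigma'-\tau\|_1=|w-1|$. Hence $\E\|\sigma'-\sigma\|_1\le4b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Apply the pointer measurement to $\rho$ with
\[
h=\frac{\gamma}{8\beta\sqrt{2M}},\qquad t=\frac{16\beta\sqrt{M\ln(2M)}}{\gamma^2},
\]
and take $\sigma,z$ from Lemma~\ref{lem:pointer}. The mean $\rho'=\E[\sigma]$ is an average of unitary conjugates of $\rho$, so it is invertible. Lemma~\ref{lem:heat} and convexity give $D(\rho'\|\rho)\le\gamma^2/64$. Lemma~\ref{lem:repair} then provides $\sigma'$ with mean $\rho$ and $\E\|\sigma'-\sigma\|_1\le\gamma/2$. Since $\E\|z\|_\infty\le\sqrt{2\ln(2M)}=\gamma ht$,
\[
\E\|v-a(\sigma')\|_\infty\le\E\|\sigma-\sigma'\|_1+\frac{\E\|z\|_\infty}{2ht}\le\gamma.\qedhere
\]
\end{proof}

\subsection{Controlled-evolution approach: Theorem~\ref{thm:main}(b)}\label{sec:controlled}

We describe an ideal protocol that fails with probability at most $\delta/2$. Appendix~\ref{apx:circuits} implements it to total variation error $\delta/2$ in the stated time. The first step is a smooth quantum version of slice sampling~\cite{Neal}.

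\paragraph{Flattening the state.}
Let $\kappa=\delta/(16\beta)$. Let $\varphi$ be the $L^2$-normalized bump function proportional to $\exp(-\kappa^2/(y(\kappa-y)))$ on $(0,\kappa)$ and zero elsewhere. Measure the energy with Kraus operators $\varphi(H-E)$, $E\in\R$. Add to $E$ an independent exponential variable of mean $1/\beta$, call the sum $u$, and forget $E$. The unnormalized state for the outcome $u$ is
\[
\int_{-\infty}^u\beta e^{-\beta(u-E)}\varphi(H-E)^2\rho\rd E\ \propto\ e^{-\beta u}f(H-u),
\qquad
f(y)=\frac{\int_y^\infty e^{-\beta y'}\varphi(y')^2\rd y'}{\int_{\R} e^{-\beta y'}\varphi(y')^2\rd y'},
\]
with a constant independent of $u$. Here $0\le f\le1$, with $f=1$ on $(-\infty,0]$ and $f=0$ on $[\kappa,\infty)$. Let $\omega_u\propto f(H-u)$ be the normalized state, and put $G=f(H-u+\kappa)$. Then $f(H-u)\,G=G$, so $\omega_u$ commutes with $GYG$ for \emph{every} operator $Y$.

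\paragraph{Measuring.}
Set $A_0=I$. Apply the pointer measurement to $\omega_u$ with system Hamiltonian zero, observables $GA_0G,\dots,GA_MG$, time $t=1$, and
\[
h=4\sqrt{2\ln(8(M+1)/\delta)}\,/\,\gamma .
\]
From the readings $v_0,\dots,v_M$, output $(v_1/v_0,\dots,v_M/v_0)$.

\paragraph{Correctness.}
Lemma~\ref{lem:pointer} gives a random state $\sigma$ with $\E[\sigma\mid u]=\omega_u$, because the evolution fixes $\omega_u$. (To obtain one coupling for all $u$, treat $u$ as an extra coordinate with velocity zero in Proposition~\ref{prop:super}.) Let $\tau=G\sigma G$ and $w=\tr[\tau]\in[0,1]$. Substituting $y=H-u$ in each eigenspace of $H$ gives
\[
\E[\tau]=c\rho,\qquad c=\frac{\int e^{\beta y}f(y+\kappa)^2\rd y}{\int e^{\beta y}f(y)\rd y}\ge e^{-2\beta\kappa}\ge1-\frac\delta8 .
\]
Define $\sigma'=\tau/w$ with probability $w$, and $\sigma'=\rho$ otherwise. Then $\E[\sigma']=c\rho+(1-c)\rho=\rho$.

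The second alternative has probability $1-c\le\delta/8$. By Markov's inequality, $\Pr[w<1/2]\le\delta/4$. By the choice of $h$, $\Pr[\|z\|_\infty/(2h)>\gamma/8]\le\delta/8$. Outside these three events we have $|v_0-w|\le\gamma/8$ and $|v_i-w\,\tr[\sigma'A_i]|\le\gamma/8$, and hence
\[
\Big|\frac{v_i}{v_0}-\tr[\sigma'A_i]\Big|\le\frac{\gamma/4}{3/8}\le\gamma\qquad\text{for all }i .
\]

\subsection{Estimation from snapshots}

Independent runs give independent pairs $(v^{(j)},\sigma_j)$ for $j=1,\dots,S$. Write $\hat v$ and $\hat\sigma$ for their averages, so that
\begin{equation}\label{eq:avg}
\E\|\hat v-a(\hat\sigma)\|_\infty\le\gamma .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}(i)]
Let $X_j$ be a point of $\CK$ nearest to $v^{(j)}$ in $\|\cdot\|_\infty$, chosen by a fixed measurable rule. Since $a(\sigma_j)\in\CK$, we have $\|X_j-a(\sigma_j)\|_\infty\le2\|v^{(j)}-a(\sigma_j)\|_\infty$. The $X_j$ are thus independent samples from a distribution on $\CK$ whose mean is within $2\gamma$ of $a(\rho)$. Give them to the classical estimator and use the Lipschitz bound.
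\end{proof}

Part (ii) is proved in Appendix~\ref{apx:lower}.

\begin{proof}[Proof of Corollary~\ref{cor:tomo}]
Take the $d^2$ Pauli strings $P$ on $R$ as observables, set $\gamma=\eps/(6d)$, and output $\hat\rho=d^{-1}\sum_P\hat v_PP$. For any real coefficients $e_P$,
\begin{equation}\label{eq:pauli}
\Big\|\frac1d\sum_Pe_PP\Big\|_1\le\sqrt d\,\Big\|\frac1d\sum_Pe_PP\Big\|_2\le d\,\|e\|_\infty .
\end{equation}
So $\E\|\hat\rho-\hat\sigma_R\|_1\le\eps/6$ by~\eqref{eq:avg}. Let $\Xi=\hat\sigma_R-\rho_R$. Every state satisfies $\sigma_R^2\preceq\sigma_R$, so independence gives
\[
\E[\Xi^2]=\frac{\E[\sigma_R^2]-\rho_R^2}{S}\preceq\frac{\rho_R}{S}.
\]
Taking the trace gives $\E\|\Xi\|_2^2\le1/S$. Concavity and monotonicity of $\tr\sqrt{\,\cdot\,}$ give $\E\|\Xi\|_1\le\tr\sqrt{\rho_R}/\sqrt S\le\sqrt{d/S}$. Markov's inequality now proves items 1 and 2.

For item 3, take the $n^2$ observables $c_p^\dagger c_p$, $c_p^\dagger c_q+c_q^\dagger c_p$ and $\ri(c_p^\dagger c_q-c_q^\dagger c_p)$ with $p<q$, and set $\gamma=\eps/(12n)$. The matrix read off from $\hat v$ is within $\eps/2$ of $\Gamma(\hat\sigma)$ in operator norm with probability at least $5/6$. Every state has $0\preceq\Gamma(\sigma)\preceq I$. The matrix Hoeffding inequality~\cite[Theorem~1.3]{Tropp} therefore gives
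\[
\Pr\big[\|\Gamma(\hat\sigma)-\Gamma(\rho)\|>\eps/2\big]\le2n\,e^{-S\eps^2/32}.
\]

For optimality, restrict the classical tasks to distributions over computational basis states. They then contain, respectively, learning a distribution on $d$ points in $\ell_1$, the bias of one coin, and the biases of $n$ coins. The standard lower bounds are $\Omega(d/\eps^2)$, $\Omega(1/\eps^2)$ and $\Omega(\log(n)/\eps^2)$, and Theorem~\ref{thm:equiv}(ii) transfers them.
\end{proof}

The next proof adapts Csisz\'ar's argument for Sanov's bound on convex sets~\cite{Csiszar}.

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Let $\mathcal C$ be a closed convex set of states with $q=\Pr[\hat\sigma\in\mathcal C]>0$. Since the $\sigma_j$ are positive and independent with mean $\rho$,
\[
\Omega:=\E[\sigma_1\otimes\dots\otimes\sigma_S\mid\hat\sigma\in\mathcal C]\preceq\rho^{\otimes S}/q .
\]
Operator monotonicity of the logarithm gives $D(\Omega\|\rho^{\otimes S})\le\ln(1/q)$. By symmetry, each marginal of $\Omega$ equals $\omega=\E[\hat\sigma\mid\hat\sigma\in\mathcal C]\in\mathcal C$. Subadditivity of entropy gives $D(\Omega\|\rho^{\otimes S})\ge S\,D(\omega\|\rho)=S\beta(F(\omega)-F(\rho))$. Therefore
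\[
\Pr[\hat\sigma\in\mathcal C]\le\exp\Big(-S\beta\inf_{\omega\in\mathcal C}\big(F(\omega)-F(\rho)\big)\Big).
\]
Apply this to the $2M$ sets $\{\omega:\pm\tr[(\omega-\rho)A_i]\ge\eps\}$. We get $\Pr[\|a(\hat\sigma)-a(\rho)\|_\infty\ge\eps]\le2Me^{-S\beta\Delta F(\eps)}\le\delta/2$. By~\eqref{eq:avg} and Markov's inequality, $\Pr[\|\hat v-a(\hat\sigma)\|_\infty>\eps]\le\delta/2$. This proves the sample bound.

The estimate $\beta\Delta F(\eps)\ge\eps^2/2$ is Pinsker's inequality. For the last claim, let $\Phi(\lambda)=\min_\omega\{F(\omega)-\lambda\tr[\omega A_i]\}$ be the equilibrium free energy of $H-\lambda A_i$. Then $\Phi'(\lambda)=-\langle A_i\rangle_{H-\lambda A_i}$, so $\Phi''\ge-\chi$ for $|\lambda|\le\eps/\chi$. In this range, Taylor's theorem gives, for every state $\omega$,
\[
F(\omega)-F(\rho)\ge\lambda\,\tr[(\omega-\rho)A_i]-\chi\lambda^2/2 .
\]
Choose $\lambda=\pm\eps/\chi$.
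\end{proof}

\appendix

\section{Circuit implementation of the two protocols}\label{apx:circuits}

We reproduce the output of each protocol to total variation error $\CO(\zeta)$ for a small parameter $\zeta$.

\subsection{Finite pointers}

Let $\Psi$ be the final wavefunction in Lemma~\ref{lem:pointer}. Let $r=\CO(\sqrt{\log(M/\zeta)})$ be large enough, and put $b=2t+r/h$ and $Q=[-b/2,b/2)^M$. The lemma gives $|x_i|\le t+|z_i|/(2h)$. If $x\in Q+bk$ with $k\in\mathbb Z^M$, then $|x_i|\ge|k_i|b/2$, and hence $|z_i|\ge|k_i|r$ for every $i$. Therefore
\[
\sum_{k\ne0}\|\Psi\|_{L^2(Q+bk)}\le\sum_{k\ne0}e^{-r^2\|k\|_2^2/4}\le\zeta .
\]
So the periodization $\sum_k\Psi(\cdot+bk)$, restricted to $Q$, is within $2\zeta$ of $\Psi$ in $L^2$. By Poisson summation, it is proportional to
\[
\sum_{p\in(2\pi/b)\mathbb Z^M}\hat\phi(p)\,e^{\ri p\cdot x}\,U_{p,t}\sqrt\omega .
\]
Restricting the sum to $|p_i|\le p_{\max}=\CO(rh)$ adds error $\CO(\zeta)$. Each pointer is now a register with $\CO(r(ht+r))$ momentum values, prepared with Gaussian amplitudes. We apply $U_{p,t}$ conditioned on these registers. To sample $x$ from the resulting continuous density, we choose a uniform offset $x_0$ within one cell of the dual grid, apply the phase $e^{\ri p\cdot x_0}$, and measure in the Fourier basis.

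For Theorem~\ref{thm:main}(a), implement $U_{p,t}$ by a first-order product formula with $\mathrm{poly}(t\|H\|,Mtp_{\max},1/\zeta)$ steps. The steps alternate uncontrolled forward evolution under $H$, of total duration $t$, with evolutions under the $p_iA_i$ obtained from their block-encodings~\cite{GSLW}. Clip the output to $[-1,1]^M$, which cannot increase its distance from $a(\sigma)$. The result is a $(\gamma+\CO(\zeta))$-snapshot.

\subsection{The cost of the controlled-evolution protocol}

We use the notation of Section~\ref{sec:controlled}, and take $\zeta$ to be a small multiple of $\delta$.

\paragraph{Functions of $H$.}
The bump functions $\varphi$ and $f'$ have Fourier transforms that decay as $\exp(-\Omega(\sqrt{\kappa|s|}))$ at frequency $s$. The energy measurement is phase estimation with window $\hat\varphi$. Truncating the window implements it to error $\zeta$ in evolution time $\tCO(1/\kappa)$.

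If $u>\|H\|+\kappa$, then $G=I$. Otherwise put $y_0=2\|H\|+2\kappa$. On the spectrum of $H-u$, the function $f(y+\kappa)$ agrees with the $3y_0$-periodic extension of $f(y+\kappa)-f(y+\kappa+y_0)$. For $j\neq0$, the $j$-th Fourier coefficient of this extension is $\CO(1/|j|)\exp(-\Omega(\sqrt{\kappa|j|/y_0}))$. A linear combination of unitaries therefore block-encodes $G$ to any inverse-polynomial error, with subnormalization $\tCO(1)$ and evolution time $\tCO(1/\kappa)$.

\paragraph{The coupling.}
We must apply $e^{-\ri GV_pG}$, where now $V_p=\sum_{i=0}^Mp_iA_i$. The discretized momenta are independent, symmetric and bounded by $p_{\max}$. Every monomial in them has nonnegative mean. Expanding the power and using Khintchine's inequality gives
\[
\big\|\E_pV_p^{2k}\big\|\le\E_p\Big(\sum_ip_i\Big)^{2k}\le\big(2k(M+1)p_{\max}^2\big)^k=(\Lambda/2)^{2k},
\qquad\Lambda:=p_{\max}\sqrt{8k(M+1)} .
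\]
By singular value amplification~\cite{GSLW}, we can block-encode $\widetilde V_p/(2\Lambda)$, where $\widetilde V_p$ is a real polynomial in $V_p$ with $\|\widetilde V_p\|\le2\Lambda$ that agrees with $V_p$ to within $\zeta$ on eigenvalues in $[-\Lambda,\Lambda]$. This takes polynomially many block-encodings of the $A_i$ and no evolution under $H$. On any other eigenvalue $\lambda$, the two operators differ by at most $3|\lambda|$. Hence
\[
\big\|\E_p(\widetilde V_p-V_p)^2\big\|\le\zeta^2+9\Lambda^{2-2k}\big\|\E_pV_p^{2k}\big\|\le\zeta^2+9\Lambda^24^{-k}\le2\zeta^2
\]
for a suitable $k=\CO(\log(M/(\gamma\zeta)))$. The ideal evolution commutes with $\sqrt{\omega_u}$, so Duhamel's formula gives
\[
\E_p\big\|(e^{-\ri G\widetilde V_pG}-e^{-\ri GV_pG})\sqrt{\omega_u}\big\|_2^2
\le\E_p\big\|(\widetilde V_p-V_p)G\sqrt{\omega_u}\big\|_2^2\le2\zeta^2 .
\]
The left side is the squared distance between the two purified final states. We may thus simulate $G\widetilde V_pG$ in place of $GV_pG$. This takes $\tCO(\Lambda)=\tCO(\sqrt M/\gamma)$ uses of its block-encoding~\cite{GSLW}, each with evolution time $\tCO(1/\kappa)=\tCO(\beta/\delta)$. This completes the proof of Theorem~\ref{thm:main}(b).

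\section{Sample optimality for every task in the black-box model}\label{apx:lower}

Following~\cite{CG}, we hide a few ground states in a large space and apply the hybrid method~\cite{BBBV}. Here each ground state carries one classical data point.

\begin{proof}[Proof of Theorem~\ref{thm:equiv}(ii)]
Let $X$ have an arbitrary distribution on $\CK$, with mean $m$. Given $X$, take the $k$-qubit state of least Hilbert--Schmidt norm with expectation vector $X$. Draw one of its eigenvectors, with probability equal to the eigenvalue. This gives a random rank-one projector $\psi$ with $\E[a(\psi)]=m$.

Let $N=\lceil2^{r/4}\rceil$. Draw independent copies $\psi_1,\dots,\psi_N$ of $\psi$, and distinct uniformly random strings $x_1,\dots,x_N\in\{0,1\}^r$. Define
\[
\Pi_l=\psi_l\otimes\proj{x_l},\qquad H=-\sum_{l=1}^N\Pi_l,\qquad H'=-\sum_{l=1}^S\Pi_l .
\]
At $\beta=k+2r$, the Gibbs state $\rho$ of $H$ has excited weight at most $2^{k+r}e^{-\beta}\le e^{-r}$. So it is within trace distance $e^{-r}$ of $N^{-1}\sum_l\Pi_l$. Since $2e^{-r}\le\gamma/2$, Chebyshev's inequality gives $\|a(\rho)-m\|_\infty\le\gamma$ except with probability $4M/(N\gamma^2)$. On this random instance, the protocol therefore outputs $y$ with $\ell(m,y)\le\eps+L\gamma$, except with probability $\delta+4M/(N\gamma^2)$.

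We change the experiment twice. First, replace the input by $\Pi_1\otimes\dots\otimes\Pi_S$. Up to error $Se^{-r}$, the original input consists of $S$ projectors $\Pi_l$ with independent uniform indices. These indices are distinct except with probability $S^2/N$, and the $\Pi_l$ are exchangeable. So the law of the output changes by at most $Se^{-r}+S^2/N$.

Second, replace the oracle $H$ by $H'$. Condition on $\Pi_1,\dots,\Pi_S$, and let $|\theta_s\rangle$ be the purified state of the run with $H'$ after oracle time $s$. It does not depend on the remaining strings. By Duhamel's formula, the final states of the two runs differ in norm by at most $\int_0^{2^{r/4}}\|(H-H')|\theta_s\rangle\|\rd s$. Moreover,
\[
\E\big[(H-H')^2\big]\preceq I\otimes\E\sum_{l>S}\proj{x_l}\preceq N2^{-r}I .
\]
So the law of the output changes by at most $2^{r/4}\sqrt{N2^{-r}}=\CO(2^{-r/8})$.

For a large enough constant $C$, all these additional errors sum to at most $\gamma$. The final experiment depends only on $\psi_1,\dots,\psi_S$ and random strings. A classical estimator can therefore simulate it from $S$ independent copies of $X$.
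\end{proof}

\section{The area law}\label{apx:area}

Let $B$ be the complement of $R$. Write $H=H_0+H_\partial$, where $H_\partial$ is the sum of the $J$ terms acting on both $R$ and $B$. The Gibbs state of $H_0$ is a product $\pi_R\otimes\pi_B$.

\subsection{The Gibbs state is nearly dominated by a product state}

The following is a one-shot form of the thermal area law~\cite{WVHC}. The bound on spectral projectors uses the method of~\cite{AKL}.

\begin{lem}\label{lem:dom}
For $\xi\in(0,1)$ there is $\tilde\rho\succeq0$ with $\tr[\tilde\rho]\le1$ such that
\[
\|\tilde\rho-\rho\|_1\le2\xi\qquad\text{and}\qquad\tilde\rho\preceq C_\xi\,\pi_R\otimes\pi_B,\quad\text{where } C_\xi=e^{3\beta J}\xi^{-4\beta g}.
\]
\end{lem}

\begin{proof}
Consider a $j$-fold nested commutator of terms of $H_0$ with a boundary term. Each new term must overlap an earlier one, so $\|\mathrm{ad}_{H_0}^j(H_\partial)\|\le J\,j!\,(2g)^j$. Thus $\|e^{sH_0}H_\partial e^{-sH_0}\|\le2J$ for $0\le s\le\lambda:=1/(4g)$. Since
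\[
\partial_s\big(e^{sH_0}e^{-sH}\big)=-\big(e^{sH_0}H_\partial e^{-sH_0}\big)\,e^{sH_0}e^{-sH},
\]
Gr\"onwall's inequality gives $\|e^{\lambda H_0}e^{-\lambda H}\|\le e^{2\lambda J}$.

Put $b=2J+4g\ln(1/\xi)$, and define the spectral projectors $\Pi_u=\mathbf 1[H\le u]$ and $Q_u=\mathbf 1[H_0\le u+b]$. Then
\[
\|(I-Q_u)\Pi_u\|\le\|(I-Q_u)e^{-\lambda H_0}\|\;e^{2\lambda J}\;\|e^{\lambda H}\Pi_u\|\le e^{-\lambda(b-2J)}=\xi ,
\]
and so $\|\Pi_u-Q_u\Pi_uQ_u\|_1\le2\xi\,\tr[\Pi_u]$. Now compare
\[
\rho=\frac1Z\int_\R\beta e^{-\beta u}\,\Pi_u\rd u\qquad\text{with}\qquad\tilde\rho:=\frac1Z\int_\R\beta e^{-\beta u}\,Q_u\Pi_uQ_u\rd u .
\]
We get $\|\tilde\rho-\rho\|_1\le2\xi$ and $\tr[\tilde\rho]\le1$. From $Q_u\Pi_uQ_u\preceq Q_u$ we get $\tilde\rho\preceq e^{\beta b}e^{-\beta H_0}/Z$. The claim follows because $\tr[e^{-\beta H_0}]\le e^{\beta J}Z$.
\end{proof}

\subsection{Assembling the proof of Theorem~\ref{thm:area}}

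We use two known results.

\begin{prop}[Local recovery {\cite[Theorems~III.1 and~II.2]{CR}}]\label{prop:CR}
For fixed $\beta,g$ and any $\zeta>0$, there is a channel $\CT$ that begins by resetting $R$, has a circuit with $\mathrm{poly}(n,2^{|R|},1/\zeta)$ gates, and satisfies $\|\CT[\rho]-\rho\|_1\le\zeta$.
\end{prop}

In~\cite{CR}, $R$ is replaced by the maximally mixed state, and a Gibbs sampler with jumps on $R$ is run for a random time up to $t$. The error is at most $c_1e^{c_2|R|}t^{-c_3}$, with positive constants depending only on $\beta$ and $g$. We take $\CT$ to be the circuit that simulates this process.

\begin{prop}[Fawzi--Renner~\cite{FR}]\label{prop:FR}
For every state $\Omega_{XRB}$ there is a channel $\mathcal M$ from $B$ to $XB$ such that $\Omega_{XRB}$ and $\mathcal M[\Omega_{RB}]$ have root fidelity at least $e^{-I(X:R|B)/2}$. In particular, $\|\Omega_{XRB}-\mathcal M[\Omega_{RB}]\|_1\le2\sqrt{I(X:R|B)}$.
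\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:area}]
Let $\xi=\eps/16$, $d=2^{|R|}$, and let $K$ be the least power of two with $K\ge n/\xi^2$. Take $\CT$ from Proposition~\ref{prop:CR} with $\zeta=\xi/K$, so that $\|\CT^k[\rho]-\rho\|_1\le\xi$ for all $k<K$. Put $\overline\CT=K^{-1}\sum_{k=0}^{K-1}\CT^k$.

\emph{The protocol.} For each Pauli string $P$ on $R$, the observable $\overline\CT^\dagger[P\otimes I_B]$ has norm at most one, and the circuit for $\CT$ provides its block-encoding. From each sample take a $(\xi/d)$-snapshot of these $d^2$ observables, and output $\hat\rho=d^{-1}\sum_P\hat v_PP$. By Appendix~\ref{apx:circuits} and $J\le g|R|$, the gate count is as claimed.

For the analysis, partition the set of states into finitely many cells of trace-norm diameter at most $\xi$. Replace the random state of a snapshot by its conditional mean given its cell. This yields an ensemble $\{p_x,\sigma_x\}$ with all $p_x>0$ and mean $\rho$. Let $Y$ equal $Y_x=\tr_B\,\overline\CT[\sigma_x]$ with probability $p_x$, and let $\hat Y$ be its average over the $S$ runs. Using~\eqref{eq:pauli},
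\begin{equation}\label{eq:Y}
\E\|\hat\rho-\hat Y\|_1\le2\xi,\qquad\|\E Y-\rho_R\|_1\le\xi .
\end{equation}

\emph{The ensemble is nearly produced by a measurement on $B$.} Let $\Omega_k=\sum_xp_x\proj x\otimes\CT^k[\sigma_x]$ and $I_k=I(X:R|B)_{\Omega_k}$. Since $\CT$ discards $R$, data processing and the chain rule give
\[
I(X:RB)_{\Omega_{k+1}}\le I(X:B)_{\Omega_k}=I(X:RB)_{\Omega_k}-I_k .
\]
Hence $\sum_{k<K}I_k\le I(X:RB)_{\Omega_0}\le n$. Apply Proposition~\ref{prop:FR} to $\Omega_k$, measure $X$, and discard $B$. This gives a POVM $\{E_x^{(k)}\}$ on $B$ with
\[
\sum_x\Big\|p_x\tr_B\,\CT^k[\sigma_x]-\tr_B\big[E_x^{(k)}\,\CT^k[\rho]\big]\Big\|_1\le2\sqrt{I_k}.
\]
Replacing $\CT^k[\rho]$ by $\tilde\rho$ from Lemma~\ref{lem:dom} costs at most $3\xi$. Put $E_x=K^{-1}\sum_kE_x^{(k)}$ and $W_x=\tr_B[E_x\tilde\rho]$. Averaging over $k$ gives
\[
\sum_x\|p_xY_x-W_x\|_1\le2\sqrt{n/K}+3\xi\le5\xi .
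\]

\emph{The fluctuations are limited by the boundary.} Let $q_x=\tr[E_x\pi_B]$. Lemma~\ref{lem:dom} gives $0\preceq W_x\preceq C_\xi\,q_x\,\pi_R$. Define $Y'_x=W_x/p_x$ if $p_x\ge\xi q_x$, and $Y'_x=0$ otherwise. The second case has probability at most $\xi$. Therefore
\[
\E\|Y-Y'\|_1\le6\xi,\qquad0\preceq Y'\preceq(C_\xi/\xi)\,\pi_R,\qquad\E\,\tr[Y']\le1 .
\]
Consider the Hilbert norm $\|W\|_\pi=\|\pi_R^{-1/4}W\pi_R^{-1/4}\|_2$. H\"older's inequality gives $\|W\|_1\le\|W\|_\pi$. Also,
\[
\E\|Y'\|_\pi^2=\E\,\tr\big[Y'\,\pi_R^{-1/2}Y'\pi_R^{-1/2}\big]\le C_\xi/\xi .
\]
Since $S\ge C_\xi/\xi^3$, the average $\hat Y'$ of $S$ independent copies satisfies $\E\|\hat Y'-\E Y'\|_1\le\sqrt{C_\xi/(\xi S)}\le\xi$. It follows that $\E\|\hat Y-\E Y\|_1\le13\xi$. Together with~\eqref{eq:Y}, this gives $\E\|\hat\rho-\rho_R\|_1\le16\xi=\eps$.
\end{proof}

\end{document}
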